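# A Short Proof of Sparsity and Asymptotic Normality for the Regularized Instrumental Variable Estimator in Generalized Linear Measurement Error Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Instrumental variables allow predictors to be selected in a generalized linear model when some of them are mismeasured. Xue and Wang (2024) proposed a penalized estimator for this purpose. Their main theorem asserts that a root-$n$ consistent local minimizer sets the zero coefficients to zero and is asymptotically normal in the others. The usual proofs of such theorems either establish the rate first, or solve an auxiliary problem on the true support and then extend its solution. In this paper, we give a proof that needs neither stage. We minimize the criterion once over a small convex set and test the minimizer in two directions. The first gives the zeros. The second gives an exact formula, from which local minimality, the rate and the limit law follow together. We assume a fixed dimension, a nonsingular Hessian block for the active parameters, the usual penalty conditions, and the moment and local smoothness conditions that the original argument uses tacitly. Three counterexamples show where the original statements cannot be read literally.

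**Keywords:** penalized estimation; measurement error; instrumental variable; generalized linear model; variable selection; oracle property; local minimizer

## 1. Introduction

Penalties such as SCAD (Fan and Li 2001) and MCP (Zhang 2010) select variables and estimate their coefficients in one operation. They are commonly justified by the oracle property: some local minimizer of the penalized criterion finds the true submodel and has the limit law it would have if that submodel were known.

When predictors contain measurement error (ME), the criterion itself must be corrected. Ma and Li (2010) did this through penalized estimating equations. Xue and Wang (2024) used instrumental variables (IV), adding a penalty to the conditional moment criterion of Wang and Hsiao (2011). Their main result is their Theorem 2, on sparsity and asymptotic normality. It rests on their Theorem 1, on root-$n$ consistency.

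Results of this kind are usually proved in one of two ways. Fan and Li (2001) first obtain a root-$n$ consistent local minimizer from the behaviour of the criterion on a sphere. They then use the rate to prove sparsity, and finally expand the first-order condition. Fan and Peng (2004), Ma and Li (2010) and Xue and Wang (2024) proceed in this order.

The other approach starts with the problem restricted to the true support. One locates a solution, bounds its error, and verifies optimality conditions showing that it also solves the full problem. Fan and Lv (2011), Fan and Liao (2014), Loh and Wainwright (2017) and Gauss and Nagler (2026) develop this method for growing dimensions, and Shin and Park (2026) use it in fixed dimension.

In this paper, we show that in fixed dimension one minimization is enough. We minimize over a shrinking convex set whose radius lies between $n^{-1/2}$ and the tuning parameter, and which is thin in the inactive directions. On this set the penalty dominates the score, so sparsity is available before any rate is known. Moving the minimizer toward a Newton point then shows that it equals that point. The point is interior to the set in the full parameter space, so it is a local minimizer by definition. The proof needs no preliminary rate theorem, restricted estimator, sufficient optimality conditions or fixed point theorem. Its probabilistic input is the law of large numbers and the central limit theorem.

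The ingredients are known, and our contribution is their arrangement. The sign argument for sparsity is that of Fan and Li (2001, Lemma 1), and our proof of Theorem 1 is essentially theirs. First-order inequalities on a convex constraint set and the averaged Hessian appear in Loh and Wainwright (2017). Gauss and Nagler (2026) use neighbourhoods slightly wider than the estimation error, and control the curvature of the penalty on them. The treatment of the first stage is the standard one of Newey and McFadden (1994, Section 6).

We prove the main theorem, including existence of the estimator, under the original requirement that the active block of the Hessian be nonsingular. We state explicitly the moment and local smoothness conditions that the original proof uses. Two related claims need more than is printed there. Root-$n$ consistency without a selection condition needs more than the active block, and we assume the full Hessian is nonsingular. Sparsity of *every* root-$n$ consistent local minimizer needs a uniform bound on the slope of the penalty.

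Section 2 describes the estimator and states the theorems. Section 3 gives the counterexamples, and Section 4 concludes. The regularity conditions and proofs are in Appendix A.

## 2. The Model and Estimation Method

Let $Y$ be the response, $X\in\mathbb R^p$ the unobserved predictors, $X^*$ their surrogate, $Z\in\mathbb R^q$ the error-free predictors and $W\in\mathbb R^l$ the instruments. All dimensions are fixed. The model is

$$E(Y\mid X,Z,X^*,W)=g(\alpha+\beta_x^TX+\beta_z^TZ),\tag{1}$$

$$X^*=X+\delta,\qquad X=\Gamma W+U.\tag{2}$$

Here $E(\delta\mid X,Z,W)=0$, and $U$ is independent of $(W,Z)$ with mean zero and density $f_U(u;\phi)$. Write $\beta=(\beta_x^T,\beta_z^T)^T$, $\psi=(\alpha,\beta^T,\phi^T)^T$ and $\gamma=\operatorname{vec}(\Gamma^T)$. A subscript $0$ marks true values.

With $\tilde x=(1,x^T)^T$, define

$$m(v;\psi)=\int\tilde x\,g(\alpha+\beta_x^Tx+\beta_z^TZ)f_U(x-v;\phi)\,dx\tag{3}$$

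and $\rho(\psi,\gamma)=Y\tilde X^*-m(\Gamma W;\psi)$. In $E(Y\tilde X^*\mid W,Z)$, we may replace $Y$ by its conditional mean (1), and then $X^*$ by $X$. Integrating out $U$ gives

$$E\{\rho(\psi_0,\gamma_0)\mid W,Z\}=0.\tag{4}$$

Given an iid sample of $(Y,X^*,Z,W)$, let $\hat\Gamma$ be the least squares coefficient of $X^*$ on $W$. For a symmetric positive semidefinite weight $A=A(W)$, the criterion is

$$Q_n(\psi)=L_n(\psi)+n\sum_{j=1}^{p+q}p_{\lambda_n}(|\beta_j|),\qquad L_n(\psi)=\frac12\sum_{i=1}^n\rho_i(\psi,\hat\gamma)^TA_i\,\rho_i(\psi,\hat\gamma).\tag{5}$$

The penalty is continuous, nonnegative and zero at zero.

Let $J=\{j:\beta_{0j}\ne0\}$. We call $\psi_J=(\alpha,\beta_J^T,\phi^T)^T$ the active coordinates and $\beta_{J^c}$ the inactive ones, and we use the same subscripts for any vector indexed like $\psi$. Put $s(\psi,\gamma)=(\partial\rho^T/\partial\psi)A\rho$. At the true parameters, define

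$$\mathcal H=E\Big[\frac{\partial\rho^T}{\partial\psi}A\frac{\partial\rho}{\partial\psi^T}\Big],\qquad \mathcal G=E\Big[\frac{\partial\rho^T}{\partial\psi}A\frac{\partial\rho}{\partial\gamma^T}\Big].$$

Let $H$ be the active block of $\mathcal H$, and let $G$ consist of the active rows of $\mathcal G$. Both $\mathcal H$ and $H$ are positive semidefinite, so each is positive definite if it is nonsingular. Further, set

$$D=\big[I,\;G\{I_p\otimes E(WW^T)^{-1}\}\big],\qquad K=\begin{pmatrix}s_J(\psi_0,\gamma_0)\\(X^*-\Gamma_0W)\otimes W\end{pmatrix},\qquad C=E(KK^T).$$

We require that, for some $r_n\to0$ with $\sqrt n\,r_n\to\infty$,

$$a_n=\max_{j\in J}\big|p'_{\lambda_n}(|\beta_{0j}|)\big|=O(n^{-1/2}),\qquad b_n=\max_{j\in J}\ \sup_{|t-|\beta_{0j}||\le r_n}\big|p''_{\lambda_n}(t)\big|=o(1).\tag{6}$$

Such an $r_n$ exists whenever the supremum tends to zero on intervals of radius $cn^{-1/2}$ for every fixed $c$, as one sees by letting $c$ grow slowly. Below, a local minimizer is an estimator that minimizes $Q_n$ locally with probability approaching one (w.p.a.1).

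**Theorem 1.** *Suppose that Assumptions A1 and A2 in Appendix A and condition (6) hold, and that $\mathcal H$ is nonsingular. Then $Q_n$ has a local minimizer $\hat\psi$ with $\|\hat\psi-\psi_0\|=O_p(n^{-1/2})$.*

Let $\mathbf b$ be the vector, indexed like $\psi_J$, with entry $p'_{\lambda_n}(|\beta_{0j}|)\operatorname{sign}(\beta_{0j})$ at $\beta_j$ and zeros at $\alpha$ and $\phi$. Let $\Sigma$ be the diagonal matrix with entry $p''_{\lambda_n}(|\beta_{0j}|)$ at $\beta_j$ and zeros elsewhere. The main theorem is the following.

**Theorem 2.** *Suppose that Assumptions A1 and A2 and condition (6) hold, that $H$ is nonsingular, and that*

$$\sqrt n\,\lambda_n\to\infty,\qquad \liminf_{n\to\infty}\ \liminf_{t\to0+}\ p'_{\lambda_n}(t)/\lambda_n>0.\tag{7}$$

*Then $Q_n$ has a local minimizer $\hat\psi$ with $\|\hat\psi-\psi_0\|=O_p(n^{-1/2})$ such that*

*(a) $\hat\beta_{J^c}=0$ w.p.a.1;*

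*(b) $\sqrt n(H+\Sigma)(\hat\psi_J-\psi_{0J})+\sqrt n\,\mathbf b\xrightarrow{d}N(0,DCD^T)$.*

*Suppose also that $p'_{\lambda_n}\ge c\lambda_n$ on $(0,\epsilon_n]$ for some $c>0$ and some $\epsilon_n$ with $\sqrt n\,\epsilon_n\to\infty$. Then (a) and (b) hold for every root-$n$ consistent local minimizer.*

For SCAD and MCP with $\lambda_n\to0$ and $\sqrt n\,\lambda_n\to\infty$, all the penalty conditions hold, with $\epsilon_n=\lambda_n/2$. Since $\mathbf b$ and $\Sigma$ eventually vanish, $\sqrt n(\hat\psi_J-\psi_{0J})$ then has the oracle limit $N(0,H^{-1}DCD^TH^{-1})$.

These statements relate to those of Xue and Wang (2024) as follows.

1. Nonsingularity of $H$ is exactly their Assumption A5. Their identification and compactness assumptions and the condition $\lambda_n\to0$ are not used. The moment and interiority conditions that we make explicit are discussed in Appendix A.
2. Their Theorem 1 assumes only that $H$ is nonsingular, but its proof bounds the full quadratic form from below. Example 1 shows that the printed statement is false. Under (7), however, Theorem 2 recovers its conclusion from $H$ alone.
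3. Their proof of sparsity applies (7) on a neighbourhood of order $n^{-1/2}$. Example 2 shows that (7) does not permit this. Theorem 2 therefore gives existence under (7) as printed, and covers all root-$n$ consistent local minimizers under the uniform bound.
4. They define $b_n$ at the points $|\beta_{0j}|$ but use it at nearby points. Example 3 shows that the pointwise condition is insufficient.
5. Their $K$ displays only the active rows of the first-stage residual. Their $D$ contains $I_p$, so all $p$ rows are needed for $DCD^T$ to be defined. The two versions agree when all error-prone predictors are active.

## 3. Examples

The examples in this section are not used in the proofs. In all three, $X$, $Z$ and $W$ are scalar, $g(t)=t^2$, $A=\operatorname{diag}(1,0)$, $U\sim N(0,\phi)$, and $\delta$ is an independent standard normal error. We take $\Gamma_0=1$, $\psi_0=(0,1,0,1)^T$ and $Y=X^2$. The parameter space for $\psi$ is the closed ball of radius $1/2$ about $\psi_0$. Only the first component of $m$ enters the loss:

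$$m_1=(\alpha+\beta_x\Gamma W+\beta_zZ)^2+\beta_x^2\phi.$$

Since $(W,Z)$ will have finite support, all domination and moment conditions hold.

**Example 1.** Let $(W,Z)$ be uniform on $\{(-1,0),(0,0),(1,0),(0,1)\}$, and let the penalty be zero. At $\Gamma=1$,

$$m_1=\alpha^2+\beta_x^2\phi+2\alpha\beta_xW+\beta_x^2W^2+\beta_z(2\alpha+\beta_z)Z,$$

so $\psi_0$ is identified. The derivatives in $\alpha,\beta_x,\phi$ at $\psi_0$ are $2W$, $2+2W^2$ and $1$, so $H$ is nonsingular. Thus the printed hypotheses of the original Theorem 1 hold.

Suppose that $\hat\psi$ is a root-$n$ consistent local minimizer, with residuals $e_i$. The first-order conditions in $\phi$ and $\beta_x$ give

$$\sum e_i=0,\qquad \hat\beta_x\hat\Gamma\sum e_iW_i^2=-\hat\alpha\sum e_iW_i=O_p(1).$$

Hence $\sum_{W_i=0}e_i=O_p(1)$. The two fitted values at $W=0$ differ by $O_p(n^{-1})$. Both therefore equal $\bar Y_0+O_p(n^{-1})$, where $\bar Y_0$ is the sample mean of $Y$ on $\{W=0\}$. It follows that

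$$\frac{\partial^2L_n(\hat\psi)}{\partial\beta_z^2}=\sum Z_i\{4(\hat\alpha+\hat\beta_z)^2-2e_i\}=-2\sum Z_i(Y_i-\bar Y_0)+O_p(1).$$

After division by $\sqrt n$, this has a centred, nondegenerate normal limit. It is negative with probability tending to $1/2$, which contradicts local minimality.

**Example 2.** Replace the support point $(0,1)$ by $(1,1)$. The derivative in $\beta_z$ becomes $2Z$, so $\mathcal H$ is nonsingular. The limiting covariance of the score in (A.2) below is also nonsingular, because the residual $2WU+U^2-1$ contains $U^2$ while the first-stage term is linear in $U$. By Theorem 1 and Lemma A1, there is an unpenalized local minimizer $\tilde\psi$ with a nondegenerate normal limit. In particular, $|\tilde\beta_z|>1/n$ w.p.a.1.

Now take $\lambda_n=n^{-1/4}$ and $p_{\lambda_n}(t)=\lambda_n\min(t,1/n)$, which satisfies (6) and (7). W.p.a.1 the penalty is constant near $\tilde\psi$. So $\tilde\psi$ is a root-$n$ consistent local minimizer of $Q_n$ that violates (a).

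**Example 3.** Keep the model and $\lambda_n$ of Example 2, and let $p'_{\lambda_n}(t)=\lambda_n\min\{1,n^2(t-1)^2\}$. Then (7) holds and $p'_{\lambda_n}(1)=p''_{\lambda_n}(1)=0$.

A root-$n$ consistent local minimizer satisfying (b) would have $|\hat\beta_x-1|>1/n$ w.p.a.1. Its first-order condition would give $|n^{-1}\partial L_n(\hat\psi)/\partial\beta_x|=\lambda_n$. But the left side is $O_p(n^{-1/2})$, by Lemma A1 with zero penalty. Hence no such minimizer exists.

## 4. Conclusions and Discussion

In fixed dimension, and under the conditions of Theorem 2, the sparsity and limit law of the regularized IV estimator follow from two directional derivatives at a single minimizer. The ME model enters only through Lemma A1. The same argument therefore applies to any smooth criterion for which that lemma holds.

The results concern local minimizers, a fixed true parameter and deterministic tuning. We have not considered growing dimensions, covariance estimation, or the separate two-stage least squares criterion that Xue and Wang (2024) use for linear models.

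## Appendix A

Write $\theta=(\psi^T,\gamma^T)^T$. The regularity conditions are as follows.

**Assumption A1.** The point $\psi_0$ is interior to the parameter space. On a neighbourhood of $\theta_0$, both $\rho$ and $\partial\rho/\partial\psi^T$ are continuously differentiable in $\theta$. There, $\rho$ and its first two derivatives in $\psi$ are bounded in norm by a random variable $M$, and the derivatives of $\rho$ and $\partial\rho/\partial\psi^T$ in $\gamma$ are bounded by $M\|W\|$. Moreover, $E\{\|A\|M^2(1+\|W\|)\}<\infty$.

**Assumption A2.** The matrix $E(WW^T)$ is finite and nonsingular. The vectors $s(\theta_0)$ and $(X^*-\Gamma_0W)\otimes W$ have finite second moments.

The bounds in Assumption A1 come from Assumptions A3 and A4 of Xue and Wang (2024) by differentiating under the integral in (3). With their dominating function $\eta$, one takes $M$ to be $\|Y\tilde X^*\|$ plus a multiple of $\int\eta(x,Z,W)(1+\|x\|)\,dx$.

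Their moment bound omits the factor $1+\|W\|$. This factor comes from the chain rule in $\gamma$ and dominates the mixed derivative whose limit their proof takes. It is harmless when the instruments are bounded. Their proof also uses interiority in its first-order conditions, and Assumption A2 when it applies the central limit theorem and inverts $E(WW^T)$.

We separate the smooth part of the criterion by writing

$$\frac1nQ_n(\psi_0+h)=F_n(h)+\sum_{j\in J^c}p_{\lambda_n}(|h_j|),\qquad F_n(h)=\frac1nL_n(\psi_0+h)+\sum_{j\in J}p_{\lambda_n}(|\beta_{0j}+h_j|),$$

where $h_j$ is the coordinate of $h$ belonging to $\beta_j$. Put $S_n=\nabla F_n(0)$. Minimizers are chosen measurably, which is possible for a function that is measurable in the data and continuous on a compact parameter set (Jennrich 1969, Lemma 2).

**Lemma A1.** *Under Assumptions A1 and A2 and condition (6),*

*(i) $\sup_{\|h\|\le r_n}\|\nabla^2F_n(h)-\mathcal H\|\xrightarrow{p}0$;*

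*(ii) $S_n=O_p(n^{-1/2})$ and $\sqrt n(S_{n,J}-\mathbf b)\xrightarrow{d}N(0,DCD^T)$.*

**Proof of Lemma A1.** Let $\mathbb P_n$ denote the sample average, so that $n^{-1}\nabla L_n(\psi)=\mathbb P_ns(\psi,\hat\gamma)$. The Jacobian of $s$ is

$$\dot s(\theta)=\frac{\partial\rho^T}{\partial\psi}A\frac{\partial\rho}{\partial\theta^T}+\sum_k(A\rho)_k\frac{\partial^2\rho_k}{\partial\psi\,\partial\theta^T}.$$

By Assumption A1, it is continuous near $\theta_0$ and has an integrable envelope. The weight $A$ and the derivatives of $\rho$ depend on the data only through $(W,Z)$. Hence (4) gives $Es(\theta_0)=0$ and $E\dot s(\theta_0)=(\mathcal H,\mathcal G)$.

By dominated convergence, $E\sup_{\|\theta-\theta_0\|\le2r_n}\|\dot s(\theta)-\dot s(\theta_0)\|\to0$. Markov's inequality and the law of large numbers at $\theta_0$ then yield

$$\sup_{\|\theta-\theta_0\|\le2r_n}\|\mathbb P_n\dot s(\theta)-(\mathcal H,\mathcal G)\|\xrightarrow{p}0.\tag{A.1}$$

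The least squares formula reads

$$\hat\gamma-\gamma_0=\{I_p\otimes(\mathbb P_nWW^T)^{-1}\}\,\mathbb P_n\{(X^*-\Gamma_0W)\otimes W\}.$$

The last summand has mean zero by (2). Thus $\hat\gamma-\gamma_0=O_p(n^{-1/2})=o_p(r_n)$ by Assumption A2. The penalty contributes at most $b_n$ to the Hessian of $F_n$, so (A.1) proves (i).

The mean value theorem in $\gamma$ and (A.1) also give

$$n^{-1}\nabla L_n(\psi_0)=\mathbb P_n\Big[s(\theta_0)+\mathcal G\{I_p\otimes E(WW^T)^{-1}\}\{(X^*-\Gamma_0W)\otimes W\}\Big]+o_p(n^{-1/2}).\tag{A.2}$$

The summand has mean zero and finite variance, and its active part is $DK$. To obtain $S_n$, we add $\mathbf b=O(n^{-1/2})$ to the active coordinates. The central limit theorem proves (ii). □

**Proof of Theorem 1.** Let $\hat h$ minimize $Q_n(\psi_0+h)$ over $\|h\|\le r_n$. The penalty is smallest at zero, so $F_n(\hat h)\le F_n(0)$. Let $\kappa>0$ be the least eigenvalue of $\mathcal H$. By Taylor's theorem and Lemma A1(i), w.p.a.1,

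$$0\ge F_n(\hat h)-F_n(0)\ge-\|S_n\|\,\|\hat h\|+\tfrac{\kappa}{4}\|\hat h\|^2.$$

Thus $\|\hat h\|\le4\|S_n\|/\kappa=O_p(n^{-1/2})$, and $\hat h$ is interior w.p.a.1. □

**Proof of Theorem 2.** Replacing $r_n$ by $\min\{r_n,(\lambda_n/\sqrt n)^{1/2}\}$ preserves (6) and gives $r_n=o(\lambda_n)$. By (7), there are $c>0$ and $\epsilon_n>0$ such that $p'_{\lambda_n}\ge c\lambda_n$ on $(0,\epsilon_n]$ for large $n$. Let $\hat h$ minimize $Q_n(\psi_0+h)$ over the compact convex set

$$B_n=\{h:\ \|h\|\le r_n,\ \ |h_j|\le\epsilon_n\text{ for }j\in J^c\},$$

and put $\hat\psi=\psi_0+\hat h$. By Lemma A1(i),

$$\nabla F_n(\hat h)=S_n+\mathcal H_n\hat h,\qquad \mathcal H_n=\int_0^1\nabla^2F_n(t\hat h)\,dt\xrightarrow{p}\mathcal H.\tag{A.3}$$

The assertions in the next two steps hold w.p.a.1.

*Step 1: move an inactive coordinate toward zero.* By (A.3) and Lemma A1(ii), $\|\nabla F_n(\hat h)\|=O_p(r_n)=o_p(\lambda_n)$. Suppose that $\hat h_j\ne0$ for some $j\in J^c$. Moving $\hat h_j$ toward zero keeps the point in $B_n$ and changes $Q_n/n$ at a rate of at most $\|\nabla F_n(\hat h)\|-c\lambda_n<0$. This contradicts minimality. Hence $\hat h_{J^c}=0$, which is (a).

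*Step 2: move toward the Newton point.* Let $H_n$ be the active block of $\mathcal H_n$. It is positive definite because $H_n\xrightarrow{p}H$. Put

$$v=-H_n^{-1}S_{n,J}=O_p(n^{-1/2})=o_p(r_n).$$

The point $(v,0)$, with active part $v$ and inactive part zero, is interior to $B_n$. By Step 1 and (A.3), the active part of $\nabla F_n(\hat h)$ is $H_n(\hat h_J-v)$. The segment from $\hat h$ to $(v,0)$ lies in $B_n$, and the inactive penalty vanishes on it. The derivative of $Q_n/n$ at $\hat h$ along this segment is therefore

$$-(\hat h_J-v)^TH_n(\hat h_J-v).$$

By minimality it cannot be negative. Hence $\hat h_J=v$.

Thus $\hat h=(v,0)$ is interior to $B_n$, so $\hat\psi$ is a local minimizer of $Q_n$, and $\hat h=O_p(n^{-1/2})$. Since $H_n\hat h_J=-S_{n,J}$ w.p.a.1 and $H+\Sigma-H_n\xrightarrow{p}0$,

$$\sqrt n(H+\Sigma)\hat h_J+\sqrt n\,\mathbf b=-\sqrt n(S_{n,J}-\mathbf b)+o_p(1).$$

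Part (b) now follows from Lemma A1(ii).

Finally, if $\epsilon_n$ can be chosen with $\sqrt n\,\epsilon_n\to\infty$, then every root-$n$ consistent local minimizer lies in $\psi_0+B_n$ w.p.a.1. Steps 1 and 2 use only that small moves within $B_n$ do not lower $Q_n$, so they apply to it unchanged. □
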